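# The Price of Diversity in Adaptive Item Discovery

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Imagine assembling a diverse collection of items under a budget $B$, when an item's value can be measured only by adding it to the collection for good. How close can one come to the best collection? Existing guarantees compare with a constant fraction of the optimum. We determine the minimax regret against the optimum itself, up to logarithmic factors and for every kernel. The answer depends on the geometry of the diversity term. For linear and Gaussian kernels the regret is $\sqrt B$ when redundancy is local in the plane, $B^{4/7}$ in three dimensions, $B^{(2k-2)/(3k-2)}$ in $k$ dimensions, and $B^{2/3}$ for general monotone submodular diversity. These are cases of one formula that combines the kernel's information gain with an area law for the diversity term. The upper bounds are attained by GP-Splice, which plans a whole collection optimistically and commits to a random contiguous block of the plan. It allows non-uniform costs, makes few calls to an offline solver, and has regret that depends only logarithmically on the number of items. When prices replace the budget, we also characterize the regret of every bounded-degree similarity graph by an isoperimetric number.

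## 1. INTRODUCTION

Consider installing monitoring stations of several designs across a region. A design's quality becomes known only through stations that have been built, and nearby stations can duplicate each other's work. Trying out a design therefore has two costs. The design may be poor, and the stations built to test it may obstruct the layout that we eventually prefer. The same difficulty arises in building a compound library or a list of recommendations.

Vanchinathan et al. [1] formalized this task as AVID, Adaptive Valuable Item Discovery. Its objective adds an unknown value for each item to a known submodular diversity term. Their algorithm GP-Select attains a $1-1/e$ fraction of the optimum, less a term of order $\sqrt B$. This guarantee allows a loss linear in $B$. Since that loss is already present for greedy selection with known values, the guarantee leaves open how much is lost by having to learn.

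We answer this by charging the learner its full loss against the omniscient optimum. A test of $m$ items that is later abandoned leaves a patch in the final collection, and the damage to diversity is the *boundary* of the patch. A good learner must choose the shape of its experiments as well as their content. If patches can be arranged to have boundary $\lambda m^s$, we prove that the minimax regret is, up to logarithmic factors,

$$
\Psi_{\lambda,s}(B)=\min_{t\in\{1,\dots,B\}}\Big\{\lambda\,t^{s}\gamma_t^{\,1-s}+B\sqrt{\gamma_t/t}\Big\},
\tag{1}
$$

where $\gamma_t$ is the maximum information gain of the kernel.

In dimension $k$ the boundary exponent is $s=1-1/k$. Thus diversity in the plane is statistically free: the regret is that of an ordinary kernel bandit. Above two dimensions, no algorithm attains the bandit rate, however much computation it uses. Our algorithm, GP-Splice, matches the lower bound throughout.

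## 2. AVID: PRELIMINARIES

There is a set $V$ of $n$ items, with known costs $c_v\in[1,c_{\max}]$ and an integer budget $B\ge2$. For a function $w$ on items, write $w(S)=\sum_{v\in S}w(v)$. A set is *feasible* if $c(S)\le B$. The objective is

$$F(S)=f(S)+D(S),$$

where $f$ is unknown and $D$ is known.

The learner selects distinct items, keeps its selection feasible, and may stop at any time. Selecting $v$ is irrevocable and reveals $f(v)$ plus independent standard Gaussian noise. If $S_B$ is the final selection and $S^*$ is a feasible maximizer of $F$, the regret is

$$R_B=F(S^*)-\mathbb E\,F(S_B).$$

**Diversity.** The function $D$ is monotone and submodular, with $D(\emptyset)=0$ and $D(\{v\})\le1$. We absorb the tradeoff weight of [1] into $D$. For $U,P\subseteq V$, define the *boundary*

$$\partial_U(P)=D(U\cap P)+D(U\setminus P)-D(U).$$

For a coverage function this is the overlap of the two sides. For a log-determinant it is their mutual information.

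**Definition.** Let $s\in[1/2,1]$. We say that $D$ obeys the *$(\lambda,s)$ area law* if there is a known distribution over linear orders of $V$ such that, for all $|U|\le2B$ and $J\ge1$,

$$
\mathbb E\ \max_{\mathcal P}\ \sum_{P\in\mathcal P}\partial_U(P)\ \le\ \lambda J\,(|U|/J)^s.
\tag{2}
$$

The maximum is over partitions of $V$ into at most $J$ intervals of the order.

Since $\partial_U(P)\le D(U\cap P)$, every $D$ obeys the law with $s=1$ and $\lambda=\max_vD(\{v\})$. Smaller exponents are derived in Section 4.

**Regularity Assumptions.** Each item has a known feature $\phi_v$ in a compact subset $\Phi$ of the unit ball of a Hilbert space. Items may share a feature. The kernel is $\langle\phi_v,\phi_{v'}\rangle$, and $f(v)=\langle\theta,\phi_v\rangle$ with $\|\theta\|\le1$. To exclude degenerate kernels, we assume that $\Phi$ contains two linearly independent unit vectors.

Let $\gamma_t$ be the maximum of $\frac12\log\det(I+K)$ over Gram matrices $K$ of $t$ elements of $\Phi$, with repetition allowed. This sequence is nondecreasing and subadditive, and $\gamma_1=\frac12\log2\in(\frac13,\frac12)$.

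**Explore-Exploit Tradeoff.** Given observations $y_v$ on a set $E$, put $M_E=I+\sum_{v\in E}\phi_v\otimes\phi_v$. The Gaussian process mean and variance are

$$
\mu_E(v)=\sum_{u\in E}y_u\langle\phi_u,M_E^{-1}\phi_v\rangle,
\qquad
\sigma_E^2(v)=\langle\phi_v,M_E^{-1}\phi_v\rangle\le1.
$$

We use the confidence multiplier $\beta=1+\sqrt{2\log(2nB^2)}$.

## 3. THE UNIFORM COST CASE

GP-Splice runs in epochs. It computes an optimistic completion of its current selection. If this plan is still too uncertain, it commits to one block of it and plans again.

> **Algorithm 1: GP-Splice**
>
> **Input:** a block parameter $m$ and a threshold $g$. Set $C=\emptyset$ and $\mu=0$.
>
> For $\ell=1,\dots,\lfloor\log_2(B/g)\rfloor$, set $E=\emptyset$ and do the following.
>
> 1. **Planning.** Find a feasible $S\supseteq C$ maximizing $D(S)+\mu(S)+8\beta\,\sigma_E(S\setminus C)$. Put $W=\sigma_E(S\setminus C)$.
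> 2. **Block Selection.** If $W>2^{-\ell}B$, select a block $X\subseteq S\setminus C$, add it to $C$ and $E$, and return to step 1.
> 3. **Model Update.** Otherwise set $\mu=\mu_E$ and end the epoch.
>
> Finally, extend $C$ to a feasible set maximizing $D+\mu$.

The block is chosen as follows. Give weight $\sigma_E^2(v)$ to each $v\in S\setminus C$ with $\sigma_E^2(v)\ge1/m$, and weight zero to all other items. Draw a fresh order from the area law and put $J=\lfloor W/(4\sqrt m)\rfloor$. Scanning the order, close an interval whenever its weight reaches 1, until $J-1$ intervals are closed. The remaining items form the last interval. Choose one of these $J$ intervals $P$ uniformly, and let $X=(S\setminus C)\cap P$.

**Regret bounds.** Let $t$ attain the minimum in (1), and set

$$
N=\lceil3\gamma_t\rceil,\qquad m=\lfloor t/N\rfloor,\qquad
g=\max\{4B/\sqrt m,\ 64N\sqrt m\log_2B\}.
\tag{3}
$$

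If $m=0$, no epochs are run.

**Theorem 1.** *Suppose all costs are 1 and $D$ obeys the $(\lambda,s)$ area law. GP-Splice makes $O(\gamma_B\log B)$ planning calls and satisfies*

$$R_B=O\big(\Psi_{\lambda,s}(B)\,\log B\,\sqrt{\log(nB)}\big).$$

**Theorem 2.** *Fix $\Phi$. For every $s\in[1/2,1]$, $\lambda\in[0,1]$ and $B\ge2$, there is an instance with at most $B^2$ unit-cost items, and a weighted coverage function obeying the $(\lambda,s)$ area law, on which every learner has*

$$R_B\ge c_\Phi\,\Psi_{\lambda,s}(B)/\log B$$

*for some admissible $f\ge0$. The constant $c_\Phi>0$ depends only on $\Phi$.*

All proofs are in the Appendix.

**Interpretation of the Theorems.** With $t$ observations, a learner can test about $\gamma_t$ alternatives on $m=t/\gamma_t$ items each. This detects advantages of size $\varepsilon=m^{-1/2}$. Missing a smaller advantage costs $\varepsilon B$, which is the second term of (1). The abandoned patches cost $\lambda m^s$ each, which is the first term. A bandit already pays $\varepsilon m=\sqrt m$ per test, so $s=1/2$ is the critical exponent.

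A planning call solves the offline problem with known item weights. This is NP-hard in general. Some such oracle is needed for sublinear regret against the optimum, because the case $f=0$ contains maximum coverage [2]. The lower bound is purely statistical: in its instances the optimum is obvious once $f$ is known.

## 4. SELECTING DIVERSE SUBSETS IN LOW DIMENSION

Redundancy often has a short range. Assign each item to a cell of $\mathbb Z^q$, with any number of items per cell. Cells need not be related to the features $\phi_v$. Call $D$ *$\lambda$-local* if:

- $D(A\cup A')=D(A)+D(A')$ whenever every cell of $A$ is at $\ell_\infty$ distance at least 2 from every cell of $A'$;
- $D(A)\le\lambda$ whenever $A$ consists of at most $2B$ items in one cell.

The data have *dimension $k$* if every cube of side $L$ contains at most $c_0L^k$ occupied cells, for a constant $c_0\ge1$. This always holds with $k=q$ and $c_0=1$. It can hold with a much smaller $k$ when the data lie near a manifold.

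**Theorem 3.** *Let $k\ge2$.*

*(a) A $\lambda$-local function on data of dimension $k$ obeys the $(O(qc_0\lambda),\,1-1/k)$ area law.*

*(b) For integer $k$, the lower bound of Theorem 2 with $s=1-1/k$ holds for a $\lambda$-local coverage function on $\mathbb Z^k$, with a constant that also depends on $k$.*

For constant $\lambda>0$ and polynomially many items, Theorems 1–3 give the following minimax exponents of $B$.

| Diversity | $\gamma_t$ polylogarithmic (linear, Gaussian) | $\gamma_t=\widetilde\Theta(t^\alpha)$ (Matérn) |
|---|---|---|
| Local, dimension 2 | $1/2$ | $(1+\alpha)/2$ |
| Local, dimension 3 | $4/7$ | $(4+2\alpha)/(7-\alpha)$ |
| Local, dimension $k$ | $\dfrac{2k-2}{3k-2}$ | $\dfrac{2(k-1+\alpha)}{3k-2-\alpha(k-2)}$ |
| Arbitrary submodular | $2/3$ | $2/(3-\alpha)$ |

## 5. NON-UNIFORM COSTS

A block of the plan may cost far more than the part of the optimum that it displaces. Our analysis offsets this difference with other parts of the plan, so Algorithm 1 needs no change.

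**Theorem 4.** *For costs in $[1,c_{\max}]$, the bound of Theorem 1 holds with an additional term $O(c_{\max}\gamma_B\log B)$.*

Costs can also be charged as prices. In the *priced* problem every set is feasible and $F=f+D-\pi$, for known $\pi_v\in[0,1]$. Here we can determine the regret for each similarity graph separately.

Let $G$ be a graph on $V$ with degrees at most $\Delta$, where $\Delta\ge1$ and $n\ge2$. Say that $D$ *respects* $G$ if it is additive across disjoint sets with no edge between them. Writing $\partial_GX$ for the edges leaving $X$, define

$$
\Lambda(G)=\sup_{\substack{\sigma\in[0,1]^V\\ \|\sigma\|_2\ge1}}\ \
\min_{X:\ \sum_{v\in X}\sigma(v)^2\ge1}\big\{|\partial_GX|+\sigma(X)\big\}.
$$

**Theorem 5.** *In the priced problem, regret $O(\Lambda(G)\gamma_n\log^{3/2}n)$ is attainable whenever $D$ respects $G$. Conversely, the worst-case regret over such instances is at least $\Lambda(G)/(32\Delta)$, already for $\Phi=[-1,1]$.*

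For bounded degree and linear features of fixed dimension, the minimax regret on every graph is therefore $\widetilde\Theta(\Lambda(G))$.

## 6. CASE STUDIES

**Case Study I: Spatial coverage.** Let the items be balls of radius at most $1/2$ in $\mathbb R^k$, and let $D$ be the volume of their union. This function is $2^k$-local. In the plane, GP-Splice therefore has regret $\widetilde O(\sqrt{B\gamma_B})$ against the best layout, however the candidates are placed.

**Case Study II: Log-determinant diversity.** The diversity term used in [1] is a Gaussian log-determinant. If it uses the same kernel and noise level as $f$, it is at most $\gamma_B$ and is of lower order. With its own kernel it can be as hard as coverage. A remark in the Appendix proves the lower bounds $B^{(2k-2)/(3k-2)}$ and $B^{2/3}$ for log-determinants.

**Case Study III: How much diversity is free?** For features in the unit ball of $\mathbb R^p$, with $B\ge p$ and $\lambda\le1$, formula (1) becomes

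$$\widetilde\Theta\Big(\sqrt{pB}+(\lambda p)^{1/(2s+1)}B^{2s/(2s+1)}\Big).$$

Up to logarithms, the bandit rate survives exactly when $\lambda\le(p/B)^{s-1/2}$.

## 7. RELATED WORK

**Interactive submodular maximization** is the closest line of work. After [1], Chen, Krause and Karbasi [3] allowed the submodular function itself to be unknown. Narang et al. [4] treated broader objectives and obtained curvature-dependent ratios. These algorithms run in polynomial time and compete with a fraction of the optimum. We know of no earlier minimax rates against the full optimum in this setting.

**Selection without repetition** has been studied for additive objectives by Gaucher [5] and Xu et al. [6]. Nguyen and Garnett [7] study Bayesian active search with diminishing returns.

**Submodular bandits** [8, 9] choose a new set in each round, so an experiment cannot obstruct the eventual solution. The $T^{2/3}$ rates in [9] arise from feedback on whole sets. Ours arise even though every selected item is observed.

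**Kernel bandits** supply information gain [10] and the use of separate epochs to obtain narrow confidence intervals [11, 12]. Ma and Scarlett [13] prove a lower bound of order $\sqrt{B\gamma_B/\log B}$ for general kernels. We claim no novelty for the corresponding case $\lambda=0$, or for the feature extraction in Lemma 4. Our induction relating estimated and true gaps follows the pattern of Agarwal et al. [14].

**Geometric approximation algorithms** compare two solutions by exchanging pieces with small boundary [15, 16]. Chaplick et al. [17] balance such pieces to respect a cardinality constraint. Lemmas 1 and 2 adapt these ideas to a learner that must choose its piece without knowing the second solution. Our random order is a variant of Arora's random dissection [18].

**Statistical physics** is the source of the term area law [19]. The comparison of a surface cost $m^{1-1/k}$ with a fluctuation $\sqrt m$ parallels the Imry–Ma argument [20], and our hard instances encode a Potts model.

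## 8. CONCLUSIONS

The cost of learning while building a diverse collection is set by the information gain of the kernel and the boundary growth of the diversity term. We proved matching bounds in these two quantities, with a transition at dimension two.

The lower bounds are worst-case over classes of diversity functions, and a particular function may be easier than its area law suggests. One open case is coverage of two categorical attributes, which amounts to building a single bipartite matching while learning its weights.

## REFERENCES

[1] H. Vanchinathan, A. Marfurt, C.-A. Robelin, D. Kossmann, A. Krause. Discovering valuable items from massive data. KDD, 2015.

[2] U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.

[3] L. Chen, A. Krause, A. Karbasi. Interactive submodular bandit. NeurIPS, 2017.

[4] A. Narang, O. Sadeghi, L. Ratliff, M. Fazel, J. Bilmes. Efficient interactive maximization of BP and weakly submodular objectives. arXiv:2207.03091.

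[5] S. Gaucher. Finite continuum-armed bandits. NeurIPS, 2020.

[6] Z. Xu, E. Shim, A. Tewari, P. Zimmerman. Adaptive sampling for discovery. NeurIPS, 2022.

[7] Q. Nguyen, R. Garnett. Nonmyopic multiclass active search with diminishing returns for diverse discovery. arXiv:2202.03593.

[8] M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NeurIPS, 2008.

[9] A. Tajdini, L. Jain, K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. arXiv:2310.18465.

[10] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

[11] M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.

[12] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.

[13] C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

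[14] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.

[15] T. Chan, S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. Discrete Comput. Geom., 2012.

[16] N. Mustafa, S. Ray. Improved results on geometric hitting set problems. Discrete Comput. Geom., 2010.

[17] S. Chaplick, M. De, A. Ravsky, J. Spoerhase. Approximation schemes for geometric coverage problems. ESA, 2018.

[18] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. JACM, 1998.

[19] M. Wolf, F. Verstraete, M. Hastings, J. Cirac. Area laws in quantum systems: mutual information and correlations. Phys. Rev. Lett., 2008.

[20] Y. Imry, S.-k. Ma. Random-field instability of the ordered state of continuous symmetry. Phys. Rev. Lett., 1975.

[21] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.

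[22] B. Bollobás, I. Leader. Edge-isoperimetric inequalities in the grid. Combinatorica, 1991.

## APPENDIX

For feasible $S$, put $r(S)=F(S^*)-F(S)\in[0,4B]$. Let $r^*(C)$ be the minimum of $r$ over feasible supersets of $C$, and call a minimizer a *best completion* of $C$. The quantity $r^*(C)$ is nondecreasing in $C$.

### Proof of Theorems 1 and 4

**Lemma 1.** *(a) Let $U=S\cup T$ and $H(Q)=(S\cap Q)\cup(T\setminus Q)$. For every partition $\mathcal Q$ of $V$,*

$$\sum_{Q\in\mathcal Q}\big[F(T)-F(H(Q))\big]\le F(T)-F(S)+\sum_{Q\in\mathcal Q}\partial_U(Q).$$

*(b) For any $U$, the function $\partial_U$ is subadditive.*

*(c) If $A\subseteq U\cap P$ and $D$ is additive across $(U\cap P)\setminus A$ and $U\setminus P$, then $\partial_U(P)\le D(A)$.*

**Proof.** (a) For disjoint $A,A'$, submodularity shows that $D(A)+D(A')-D(A\cup A')$ is nondecreasing in each argument. Hence

$$F(H(Q))\ge F(S\cap Q)+F(T\setminus Q)-\partial_U(Q).$$

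Since $F$ is submodular and $F(\emptyset)=0$, we have $\sum_QF(S\cap Q)\ge F(S)$ and $\sum_Q[F(T)-F(T\setminus Q)]\le F(T)$. Summing proves the claim.

(b) The function $\partial_U$ is submodular and nonnegative.

(c) By monotonicity, additivity and subadditivity,

$$D(U)\ge D((U\cap P)\setminus A)+D(U\setminus P)\ge D(U\cap P)-D(A)+D(U\setminus P).\qquad\square$$

The next lemma splices any block of $S$ into $T$ while respecting the budget.

**Lemma 2.** *Let $S,T\supseteq C$ be feasible, with $F(T)\ge F(S)$, and put $U=S\cup T$. Fix an order and a partition into intervals $P_1,\dots,P_J$. Let $\Gamma$ be the maximum of $\sum_P\partial_U(P)$ over partitions into at most $2J$ intervals. There are feasible sets $H_j\supseteq C\cup(S\cap P_j)$ with*

$$\sum_{j=1}^J[F(T)-F(H_j)]\le2[F(T)-F(S)]+2\Gamma+4c_{\max}J.$$

**Proof.** Add dummy items of cost at most 1 to the cheaper of $S,T$ until their costs agree. The dummies do not affect $f$ or $D$, and are placed at the end of $P_J$. Define $\chi(v)=c_v(\mathbf 1_S(v)-\mathbf 1_T(v))$. Then $\chi(V)=0$ and $c(H(Q))=c(T)+\chi(Q)$.

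Call $P_j$ positive if $\chi(P_j)\ge0$, and negative otherwise. List the positive intervals, and let $0=\alpha_0\le\alpha_1\le\dots\le\alpha_p$ be the partial sums of their $\chi$-values.

Concatenate the negative intervals. Along this sequence, the running sum of $-\chi$ goes from 0 to $\alpha_p$ in steps of absolute value at most $c_{\max}$. For each $i<p$, cut the sequence where the sum first reaches or exceeds $\alpha_i$. The sum there lies in $[\alpha_i,\alpha_i+c_{\max}]$. Attach the $i$th resulting segment, possibly empty, to the $i$th positive interval.

We obtain sets $Q_j\supseteq P_j$, one for each positive interval, that partition $V$ and satisfy $|\chi(Q_j)|\le c_{\max}$. Together they consist of at most $2J$ intervals. By Lemma 1(a,b),

$$\sum_{j\text{ positive}}[F(T)-F(H(Q_j))]\le F(T)-F(S)+\Gamma.$$

If there are negative intervals, exchange the roles of the two kinds. This gives a second partition, with one set $Q_j\supseteq P_j$ for each negative interval, and the same bounds.

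Each $H(Q_j)$ contains $C\cup(S\cap P_j)$ and costs at most $B+c_{\max}$. Discard the dummies. Then remove items outside $C\cup(S\cap P_j)$ until the set is feasible, which is possible because $C\cup(S\cap P_j)\subseteq S$. At most $\lceil c_{\max}\rceil$ items are removed, and each removal lowers $F$ by at most 2. Call the result $H_j$. $\square$

We analyze Algorithm 1 for a general block rule, so that the analysis also applies to Theorem 5.

**Lemma 3.** *Let $m,N$ be positive integers and $a,b\ge0$. Suppose $\gamma_{\min(Nm,B)}\le N/3$ and $g\ge4aN\log_2B$. Suppose that whenever $W>g$, the block rule uses only $S$, $C$, $\sigma_E$ and fresh randomness, and that:*

*(B1) $X$ contains a set of at most $m$ items whose variances $\sigma_E^2$ sum to at least 1;*

*(B2) for a best completion $T$ of $C$, conditionally on the past,*

$$\mathbb E[r^*(C\cup X)-r^*(C)]\le\frac aW[F(T)-F(S)]+b.$$

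*Then each epoch has fewer than $N$ blocks, and $R_B\le64\beta g+6bN\log_2B+4$.*

**Proof.** We may assume $g\le B$, since $r\le4B$. Put $L=\lfloor\log_2(B/g)\rfloor$ and $g_\ell=2^{-\ell}B$, so that $g\le g_L<2g$. We use the lemma only with $g\ge1$, in which case $L\le\log_2B$.

*Number of blocks.* Suppose an epoch has $N$ blocks, and take the subset supplied by (B1) from each. Let $\Sigma_j$ be the posterior covariance of the $j$th subset given the earlier subsets. Conditioning on fewer items can only increase variances, so $\operatorname{tr}\Sigma_j\ge1$ and $\det(I+\Sigma_j)\ge2$. The chain rule for determinants gives $\gamma_{\min(Nm,B)}\ge\frac N2\log2>N/3$, a contradiction.

*Confidence.* The items selected in an epoch do not depend on that epoch's noise variables $\eta_u$. At its end,

$$\mu_E(v)-f(v)=-\langle\theta,M_E^{-1}\phi_v\rangle+\sum_{u\in E}\eta_u\langle\phi_u,M_E^{-1}\phi_v\rangle.$$

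The first term is at most $\sigma_E(v)$ in absolute value. Given $E$, the second is Gaussian with variance at most $\sigma_E^2(v)$. Call the epoch *good* if $|\mu_E(v)-f(v)|\le\beta\sigma_E(v)$ for all $v$. By a union bound, all epochs are good with probability at least $1-1/B$.

*Accuracy of the plans.* Let $C_\ell,\mu_\ell,\sigma_\ell$ denote the values at the end of epoch $\ell$, and put $\widehat F_\ell=D+\mu_\ell$. We claim that if epochs $1,\dots,\ell$ are good, every feasible $S\supseteq C_\ell$ satisfies

$$\sum_{v\in S\setminus C_\ell}|\mu_\ell(v)-f(v)|\le\tfrac12r(S)+2\beta g_\ell. \tag{4}$$

This implies that, for feasible $S,S'\supseteq C_\ell$,

$$\widehat F_\ell(S')-\widehat F_\ell(S)\le\tfrac32r(S)-\tfrac12r(S')+4\beta g_\ell. \tag{5}$$

For $\ell=0$, (4) follows from $|f|\le1$ and $|S|\le B$. For the inductive step, let $S'$ be the last plan of epoch $\ell$. Its optimality, the stopping test, and (5) for $\ell-1$ give

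$$8\beta\,\sigma_\ell(S\setminus C_\ell)\le\widehat F_{\ell-1}(S')-\widehat F_{\ell-1}(S)+8\beta g_\ell\le\tfrac32r(S)+16\beta g_\ell.$$

Dividing by 8 proves (4).

*Cost of a block.* Consider a block in epoch $\ell$, with all earlier epochs good. Let $S$ be the plan and $T$ a best completion of $C$. Optimality of the plan gives $\widehat F_{\ell-1}(S)-\widehat F_{\ell-1}(T)\ge-8\beta W$. Combining this with (5) and $W>g_\ell$ yields $r(S)\le3r(T)+32\beta W$. Hence

$$F(T)-F(S)\le2r^*(C)+32\beta W.$$

By (B2), the conditional expected increase of $r^*$ is at most $(2a/g)\,r^*(C)+32a\beta+b$.

Let $Z$ be the value of $r^*(C)$ at the end of the first bad epoch, or of epoch $L$ if all are good. Until then $r^*(C)\le Z$, and at most $N\log_2B$ blocks are selected. Therefore

$$\mathbb EZ\le N\log_2B\,\big[(2a/g)\,\mathbb EZ+32a\beta+b\big].$$

The assumption on $g$ gives $\mathbb EZ\le16\beta g+2bN\log_2B$.

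*Final completion.* If all epochs are good, apply (5) with $\ell=L$, with $S'=S_B$, and with $S$ a best completion of $C_L$. Its left side is nonnegative, so $r(S_B)\le3Z+16\beta g$. The remaining event contributes at most 4 to the expectation. $\square$

We now check the block rule of Section 3. If $m=0$, then $t<3\gamma_t$, so $\Psi_{\lambda,s}(B)\ge B/\sqrt3$ and there is nothing to prove. Otherwise

$$Nm\le t,\qquad N\le6\gamma_t,\qquad \frac t{12\gamma_t}\le m\le\frac t{3\gamma_t}.$$

Suppose $W>g$. Items with $\sigma_E<m^{-1/2}$ contribute at most $B/\sqrt m\le W/2$ to $W$. The total weight is therefore at least $W/(2\sqrt m)\ge2J$. Each of the first $J-1$ intervals has weight in $[1,2)$, so the last also has weight at least 1. Every positive weight is at least $1/m$, which proves (B1).

Next, $W/(4\sqrt m)\ge B/m\ge1$, and hence $J\ge W/(8\sqrt m)\ge B/(2m)$. The set $U=S\cup T$ is fixed before the order is drawn. Lemma 2 and (2) bound the expected increase of $r^*$ by

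$$\frac2J[F(T)-F(S)]+4\lambda(B/J)^s+4c_{\max}.$$

Thus (B2) holds with $a=16\sqrt m$ and $b=8\lambda m^s+4c_{\max}$, and (3) meets the hypotheses of Lemma 3.

Finally, $\gamma_t\le\sqrt{t\gamma_t}\le B\sqrt{\gamma_t/t}$, so

$$g=O\big(B\sqrt{\gamma_t/t}\,\log B\big),\qquad bN=O\big(\lambda t^s\gamma_t^{1-s}+c_{\max}\gamma_t\big).$$

Lemma 3 proves both theorems. $\blacksquare$

### Proof of Theorem 2

Let $\delta>0$ be the sine of the angle between two linearly independent unit vectors of $\Phi$.

**Lemma 4.** *Let $t\le B$ and $\tau=\gamma_t/t$. There are $d$ features in $\Phi$, with $\max\{2,\gamma_t/\log(3t)\}\le d\le B$, each at distance at least $\delta\sqrt\tau$ from the span of the others.*

**Proof.** Let $K$ attain $\gamma_t$, and choose $A\subseteq\{1,\dots,t\}$ maximizing $\tau^{-|A|}\det K_A$. The empty determinant is 1, so $\det K_A>0$. For $i\in A$, the squared distance in question is $\det K_A/\det K_{A\setminus\{i\}}\ge\tau$. Since $\det K_A\le1$,

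$$e^{2\gamma_t}=\sum_{A'}\det K_{A'}\le\tau^{-|A|}(1+\tau)^t\le(3t)^{|A|}e^{\gamma_t}.$$

Thus $|A|\ge\gamma_t/\log(3t)$. If $|A|<2$, use the two unit vectors instead. $\square$

*The instance.* Take a graph $G$ on $B$ *sites*, with degrees at most $\Delta$. Assume that for some $m\le B/2$ and $h\le1$,

$$|\partial_GY|\ge h\min\{|Y|,\,B-|Y|,\,m\}\quad\text{for every set of sites }Y. \tag{6}$$

The items are the pairs $(x,i)$ of a site and a *label* $i\le d$. The feature of $(x,i)$ is the $i$th feature of Lemma 4. For $0\le\varepsilon\le\delta\sqrt\tau$, the function $f_i$ that equals $\varepsilon$ on label $i$ and zero on the other labels is admissible. So is $f_0=0$.

For each edge $xy$, oriented arbitrarily, take a separate cube $\{0,1\}^d$ with its uniform probability measure. Item $(x,i)$ covers the points whose $i$th coordinate is 0, and item $(y,i)$ covers those whose $i$th coordinate is 1. Add cubes with only one incident site until every site has exactly $\Delta$ cubes. Let $D_0$ be the total measure covered, divided by $\Delta$. We use $D=\rho D_0$, where $\rho\in[0,1]$.

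Under $D_0$, each item has value $1/2$, and all the items at one site together have value at most 1. The $B$ items of any one label have value $B/2$, the maximum possible for a feasible set. Two items *clash* if they have different labels and lie at equal or adjacent sites. A clashing pair has value at most $1-1/(4\Delta)$.

**Lemma 5.** *If $|S|\le B$ and $S$ has $n_i$ items of label $i$, then*

$$\frac B2-D_0(S)\ge\frac h{24\Delta^2}\Big(\sum_i\min\{n_i,m\}-m\Big).$$

**Proof.** At each site holding $j\ge2$ items of $S$, form $\lfloor j/2\rfloor\ge j/3$ disjoint clashing pairs. Among the singly occupied sites, choose a maximal family of disjoint clashing pairs. Let $\nu$ be the total number of pairs.

Let $Z$ consist of the empty sites, the multiply occupied sites, and the sites of the maximal family. The number of empty or multiply occupied sites is $B-|S|+\sum j$, where the sum runs over the multiply occupied sites. Hence $|Z|\le B-|S|+3\nu$. By subadditivity,

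$$\frac B2-D_0(S)\ge\frac{B-|S|}2+\frac\nu{4\Delta}\ge\frac{|Z|}{12\Delta}.$$

Let $Y_i$ be the sites outside $Z$ that carry label $i$. By maximality, every edge leaving $Y_i$ ends in $Z$, so $\sum_i|\partial_GY_i|\le\Delta|Z|$. At most one $Y_i$ has more than $B/2$ sites. Therefore (6) gives $\sum_i\min\{|Y_i|,m\}\le m+\Delta|Z|/h$.

Also, $\sum_i(n_i-|Y_i|)=|S|-(B-|Z|)\le|Z|$. It follows that $\sum_i\min\{n_i,m\}-m\le2\Delta|Z|/h$. $\square$

*Testing.* Suppose $m\varepsilon^2\le1/16$, and let $n_i$ refer to the learner's final set. The event $\{n_i\ge m\}$ is decided after at most $m$ observations of label $i$. The Kullback–Leibler divergence between the histories up to that time under $f_0$ and $f_i$ is at most $m\varepsilon^2/2$. By Pinsker's inequality, the two probabilities of the event differ by at most $1/8$.

If $\mathbb P_i(n_i<m)\ge1/8$ for some $i$, the regret under $f_i$ is at least $\varepsilon(B-m)/8\ge\varepsilon B/16$. Otherwise $\mathbb P_0(n_i\ge m)\ge3/4$ for every $i$, and we apply Lemma 5 under $f_0$. Since $3d/4-1\ge d/4$, we conclude in either case that

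$$\max_fR_B\ge\min\Big\{\frac{\varepsilon B}{16},\ \frac{\rho\,h\,m\,d}{96\Delta^2}\Big\}. \tag{7}$$

*The graph.* We first note that leaves can be used to adjust the number of sites. Suppose a graph satisfies (6) for its own number of vertices, and attach fewer than $p$ leaves to each vertex. A set containing $w$ original vertices and cutting $e$ leaf edges has size at most $pw+e$. The same holds for its complement. So the new graph satisfies (6) with $h/p$ in place of $h$.

There are graphs of every size $m$ with uniformly bounded degree in which every set of at most half the vertices has at least $h_0$ outgoing edges per vertex, for an absolute constant $h_0\in(0,1]$ [21]. Stack $\lfloor B/m\rfloor$ copies, joining corresponding vertices of consecutive layers.

Given $Y$, let $w_j$ be the size of the minority side in layer $j$. At least $h_0\sum_jw_j$ edges within layers are cut. If all layers have the same majority side, $\sum_jw_j$ is the size of $Y$ or of its complement. Otherwise two consecutive layers have different majorities, and at least $m-w_j-w_{j+1}$ edges between them are cut. In both cases (6) holds with $h_0$. Attaching at most one leaf per vertex gives exactly $B$ sites and $h=h_0/2$.

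Put $\rho=\lambda m^{s-1}/8$. Order the items by layers, placing each leaf in its neighbor's layer. For an interval $P$, apply Lemma 1(c) to the items of $U\cap P$ in its first two and last two layers. These occupy at most $8m$ sites, so

$$\partial_U(P)\le\rho\min\{|U\cap P|,8m\}\le\lambda|U\cap P|^s.$$

Concavity now gives the area law (2).

*Choice of parameters.* Write $u_t=\lambda t^s\gamma_t^{1-s}$ and $v_t=B\sqrt{\gamma_t/t}$. Take $m=\min\{\lceil1/\tau\rceil,\lfloor B/2\rfloor\}$ and $\varepsilon=\delta\sqrt\tau/6$. Then $1/(9\tau)\le m\le2/\tau$ and $m\varepsilon^2\le1/16$. For each $t\le B$, inequality (7) gives an instance with

$$\max_fR_B\ge c_\Phi\min\{u_t,v_t\}/\log B. \tag{8}$$

Suppose first that $u_B>v_B$. Since $u_1\le1\le v_1$, some $t$ has $u_t\le v_t$ and $u_{t+1}>v_{t+1}$. Then $\Psi_{\lambda,s}(B)\le2u_{t+1}\le4u_t$, and (8) proves the theorem.

Otherwise $\Psi_{\lambda,s}(B)\le2\sqrt{B\gamma_B}$, and the usual bandit argument suffices. Use the instance for $t=B$, with $\varepsilon=\frac\delta2\sqrt{\min\{d,\gamma_B\}/B}$. Some label has $\mathbb E_0n_i\le B/d$. The divergence between the complete histories under $f_0$ and $f_i$ is at most $1/8$, so $\mathbb E_in_i\le B/2+B/4$. The regret under $f_i$ is at least $\varepsilon B/4\ge c_\Phi\sqrt{B\gamma_B/\log B}$. $\blacksquare$

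### Proof of Theorem 3

**(a)** Start with a box containing all occupied cells, and split boxes recursively until they are single cells. If the longest side of a box has length $L\ge2$, cut that side at an integer position in $[L/3,2L/3]$. There are at least $L/5$ such positions. The *slab* of a position consists of the two layers of the box adjacent to it.

Each cell lies in at most two slabs, so the average slab has at most $10c_0L^{k-1}$ occupied cells. At least $L/10$ positions therefore have at most $20c_0L^{k-1}$. Choose uniformly among these positions. Any given cell of the box then lies in the chosen slab with probability at most $20/L$. Order the items by a traversal of the resulting tree, so that each box is an interval.

Give a box *class* $i$ if its longest side lies in $[2^i,2^{i+1})$. Two cuts reduce a side by a factor of at least $9/4$. Hence a root-to-leaf path has at most $2q$ boxes of each class.

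Fix $U$ and consider a partition into at most $J$ intervals. By Lemma 1(c), $\sum_P\partial_U(P)$ is at most $\lambda$ times the number of pairs $(P,z)$ in which cell $z$ meets $U\cap P$ and lies within distance 1 of a cell meeting $U\setminus P$. At most $\min\{2J,|U|\}$ of these pairs have $z$ only partly inside $P$.

In every other pair, $z$ determines $P$, and $z$ has a neighbor $z'$ that is not inside $P$. The smallest box containing $z$ and $z'$ meets more than one interval, and $z$ lies in its slab. We bound the number of these cells in two ways for each class $i$.

- The expected number of cells that meet $U$ and lie in any slab of class $i$ is at most $40q|U|2^{-i}$. This count does not depend on the partition.
- The boxes that straddle a given interval endpoint form a chain. Thus at most $2qJ$ boxes of class $i$ meet several intervals, and their slabs contain at most $40qc_0J2^{(i+1)(k-1)}$ occupied cells.

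The left side of (2) is consequently at most

$$\lambda\min\{2J,|U|\}+40q\lambda\sum_{i\ge1}\min\big\{|U|2^{-i},\ c_0J2^{(i+1)(k-1)}\big\}.$$

The summands decrease geometrically on both sides of the crossing point. The total is $O(qc_0\lambda J^{1/k}|U|^{1-1/k})$, as required.

**(b)** Use the construction of Theorem 2 on the grid $\{1,\dots,L\}^k$, where $L=\lfloor B^{1/k}\rfloor$. Bollobás and Leader [22] prove that, for $|Y|\le L^k/2$,

$$|\partial_GY|\ge\min_{1\le j\le k}j\,|Y|^{1-1/j}L^{k/j-1}\ge|Y|^{1-1/k}.$$

Attach fewer than $2^k$ leaves to each vertex to reach $B$ sites. Then (6) holds with $h=2^{-k}m^{-1/k}$. Put each grid vertex and its leaves in one cell, and take $\rho=2^{-k}\lambda$. The function $D$ is $\lambda$-local, and $\rho hm=4^{-k}\lambda m^{1-1/k}$. The argument following (7) applies with the same choice of $m$ and $\varepsilon$. $\blacksquare$

**Remark (log-determinants).** Use two labels, whose features are the two independent unit vectors. Create one coordinate for each clashing pair of items. Give each item the coordinates of its pairs, add private coordinates until it has $\Delta+1$, and normalize the resulting indicator vector. With $K'$ the Gram matrix of these vectors, put $D_0(S)=\frac12\log_2\det(I+K'_S)$.

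Single items have value $1/2$, a full label has value $B/2$, and a site has value at most 1. The function is additive across nonadjacent sites. A clashing pair has value $\frac12\log_2(4-(\Delta+1)^{-2})<1$. These are the only properties used above, so (7) holds with a different constant. Taking $\varepsilon=\delta/(4\sqrt m)$ and $m$ of order $B^{2/(2s+1)}$ gives regret $\Omega(B^{2s/(2s+1)})$ for constant $\lambda$.

### Proof of Theorem 5

Write $\Lambda=\Lambda(G)$. The choice $\sigma\equiv n^{-1/2}$ shows that $\Lambda\ge\sqrt n$.

*Upper bound.* Take unit costs and $B=n$, and plan with $D-\pi$ in place of $D$. Lemmas 1 and 3 are unaffected by the known additive term.

Given a plan, let $\sigma$ equal $\sigma_E$ on $S\setminus C$ and zero elsewhere. While $\|\sigma\|_2\ge1$, take a set $Y_j$ attaining the minimum in the definition of $\Lambda$, and then set $\sigma$ to zero on it. This produces $Y_1,\dots,Y_J$. Put $P_j=Y_j\setminus\bigcup_{i<j}Y_i$, and let $P_0$ contain the remaining items. Select $X=(S\setminus C)\cap P_j$ for a uniform $j\in\{1,\dots,J\}$. Condition (B1) holds with $m=n$.

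Each step removes at most $\Lambda$ of the sum of $\sigma$, and less than $\sqrt n\le\Lambda$ remains at the end. So $J\ge W/(2\Lambda)$ whenever $W\ge2\Lambda$.

Every edge between different parts leaves some $Y_j$. By Lemma 1(c),

$$\sum_{j=0}^J\partial_U(P_j)\le\sum_{j=0}^J|\partial_GP_j|\le2J\Lambda.$$

Apply Lemma 1(a) with $T$ a best completion of $C$. The term for $P_0$ is nonnegative, since $H(P_0)\supseteq C$. Hence (B2) holds with $a=b=2\Lambda$. Lemma 3, with $N=\lceil3\gamma_n\rceil$ and $g=8\Lambda N\log_2n$, gives the upper bound.

*Lower bound.* Fix an admissible $\sigma$, and let $\Lambda_\sigma$ be the corresponding minimum. Let $(A,V\setminus A)$ be a maximum cut of $G$, and let $G'$ consist of its crossing edges. Every $X$ satisfies $|\partial_{G'}X|\ge|\partial_GX|/2$, since otherwise switching the sides of $X$ would enlarge the cut.

Let $D(S)$ be the number of edges of $G'$ touched by $S$, divided by $\Delta$. Put $\pi_v=\deg_{G'}(v)/(2\Delta)$. Then $D(S)-\pi(S)=|\partial_{G'}S|/(2\Delta)$.

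Let $\phi_v=\sigma(v)$ on $A$ and $\phi_v=-\sigma(v)$ elsewhere, and let $\theta=\pm1/4$. Put $X_+=S\triangle A$ and $X_-=V\setminus X_+$. Under the two signs, the regret of a final set $S$ is

$$\frac{\sigma(X_\pm)}4+\frac{|\partial_{G'}X_\pm|}{2\Delta}\ge\frac{\sigma(X_\pm)+|\partial_GX_\pm|}{4\Delta}.$$

Follow the learner until it stops, or until a selection brings the selected $\sigma^2$-mass on one side of the cut to at least 1. At that moment the history determines a sign under which the final regret must be at least $\Lambda_\sigma/(8\Delta)$:

- If the mass on $A$ reached 1, take the minus sign, since $X_-\supseteq S\cap A$.
- If the mass on $V\setminus A$ reached 1, take the plus sign, since $X_+\supseteq S\setminus A$.
- If the learner stopped first, take a sign with $\sigma(X_\pm)\ge\sigma(V)/2\ge\Lambda_\sigma/2$.

The items observed before that moment have $\sigma^2$-mass below 2. The two laws of the history therefore have divergence at most $1/4$, and total variation distance below $1/2$. Under at least one value of $\theta$, the sign just chosen is the true one with probability at least $1/4$. The regret for that value is at least $\Lambda_\sigma/(32\Delta)$. Taking the supremum over $\sigma$ completes the proof. $\blacksquare$
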